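# LAGRANGEAN DECOMPOSITION FOR PACKING PROBLEMS: THE DUALITY GAP AND THE COST OF CLOSING IT

Claude

*Autonomous unpublished manuscript*

Abstract. — *Guignard and Kim proved that the Lagrangean decomposition dual optimizes over the intersection of the convex hulls of the blocks. For packing problems (nonnegative objective, $m$ down-closed blocks on $n$ common variables, tight variable bounds), we prove that this intersection lies in $n^{1-1/m}$ times the integer hull. The factor is attained whenever $n$ is an $m$-th power. For 0-1 packing problems, we then determine the cost of lowering it by nonlinear copy constraints. For every objective and target ratio, the number of bits needed to specify such constraints equals the size of an extremal family of sets, up to a factor polynomial in $m$ and $n$. For fixed $m$, polynomially many bits gain only a constant factor in the worst case. If the copied functions depend on the objective but not on the blocks, closing the gap takes exactly $\binom{n+1}{\lfloor (n+1)/2\rfloor}-1$ of them for the worst objective, against $2^n-1$ in the known general construction.*

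Keywords: Lagrangean decomposition; duality gap; packing problems; copy constraints; symmetric chains; constant weight codes.

Résumé. — *Pour les problèmes de packing à $m$ blocs héréditaires et $n$ variables binaires communes, la décomposition lagrangienne surestime l'optimum d'un facteur au plus $n^{1-1/m}$, atteint si $n$ est une puissance $m$-ième. Nous déterminons, à un facteur polynomial près, la longueur de description des contraintes de copie qui garantissent un rapport donné. Nous calculons aussi le nombre exact de fonctions, indépendantes des blocs, qu'il faut copier dans le pire cas pour annuler le saut de dualité.*

Mots clés : décomposition lagrangienne; saut de dualité; contraintes de copie; chaînes symétriques.

## 1. INTRODUCTION

When the constraints of an integer program fall into several blocks, each block can be given its own copy of the variables, and the equations between the copies can be dualized. The main theorem of [Guignard and Kim (1987)], their theorem 5, identifies the resulting bound as the optimum over the intersection of the convex hulls of the blocks. It does not say how far this intersection is from the integer hull, nor what a better decomposable bound would cost.

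The theorem rests on that of [Geoffrion (1974)], whose hypotheses were examined by [Dey, Meunier and Morán (2025)]. The gap has been estimated for special blocks. For instance, the ratio of bound to optimum is at most $m-1+1/m$ for $m$ matroids [Cong and Zhao (2026)]. The closest work to ours is that of [Cifuentes, Dey and Xu (2025)], who copy nonlinear functions of the variables. They show that copying all $2^n-1$ monomials in $n$ shared binary variables closes the gap. Under an additional assumption, they also bound the gap left by low degree monomials in packing and covering problems. Related constraints are generated as needed by [Clausen, Lusby and Ropke (2021)] and [Angulo and Dey (2026)]. We know of no earlier matching upper and lower bounds for arbitrary packing blocks.

The first part of this paper supplies such bounds, for a nonnegative objective and $m$ down-closed blocks sharing $n$ variables. Theorem 2 completes the theorem of Guignard and Kim by a reverse inclusion with the sharp factor $n^{1-1/m}$. It allows mixed-integer variables with tight bounds. The other results concern 0-1 variables. Theorem 3 lowers the factor to $3(n/k)^{1-1/m}$ with some of the monomials of degree at most $k$. Theorem 4 closes the gap with $\Theta(2^n/\sqrt n)$ functions depending only on the objective, and its count is exactly optimal for the worst objective.

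Theorem 6 is the main result. It lets the copied functions be chosen after the blocks are known. For every objective and target ratio, it determines their least description length up to a factor polynomial in $m$ and $n$. For two blocks, theorem 7 gives an explicit procedure that attains this length within a factor $O(n)$. Theorem 8 shows that, for fixed $m$, no scheme of polynomial length improves the worst case of the original decomposition by more than a constant factor.

The second part applies these results to stable sets, to two-stage stochastic packing, and to branch and bound for maximum cardinality problems.

## 2. THE GAP OF LAGRANGEAN DECOMPOSITION

We write $V(\cdot)$ for the optimal value of a problem, $FS(\cdot)$ for its feasible set, and $\mathrm{Co}$ for the convex hull. A 0-1 vector is identified with a subset $S$ of $\{1,\dots,n\}$, and $f(S)=\sum_{j\in S}f_j$. The indicator function of a set $R$ is $1_R$. Probability distributions have finite support, and $\log$ is to base 2.

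Let $X=X_1\times\dots\times X_n$, where $X_j$ is $[0,U_j]$ or $\{0,1,\dots,U_j\}$, with $U_j>0$. Given $m\ge2$ nonempty compact *blocks* $A_i\subseteq X$, consider

$$(P)\qquad \operatorname{Max}\{fx\mid x\in A_1\cap\dots\cap A_m\}.$$

This is a *packing problem* if $f\ge0$ and each block is *down-closed*: $x\in A_i$, $y\in X$ and $y\le x$ imply $y\in A_i$. Systems $Ax\le b$ with nonnegative data define such blocks, and every nonempty down-closed subset of $\{0,1\}^n$ arises in this way.

Let $\Phi=(\varphi_1,\dots,\varphi_M)$ be a list of continuous functions on $X$. Give block $i$ a copy $x^i$ and dualize $\Phi(x^i)=\Phi(x^1)$ for $i\ge2$:

$$(LD_u)\qquad \operatorname*{Max}_{x\in A_1}\Big[fx-\sum_{i\ge2}u^i\Phi(x)\Big]+\sum_{i\ge2}\operatorname*{Max}_{y\in A_i}u^i\Phi(y),$$

$$(D_\Phi)\qquad \inf_u V(LD_u).$$

The original dual $(D)$ is the case $\Phi(x)=x$. Its primal counterpart is

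$$(Q)\qquad \operatorname{Max}\{fx\mid x\in \mathrm{Co}(A_1)\cap\dots\cap \mathrm{Co}(A_m)\}.$$

We first recall the known characterization, written for an arbitrary list.

LEMMA 1 [*Guignard and Kim* (1987)]: *If the blocks have a common point, $V(D_\Phi)$ is the maximum of $E_{\mu_1}[fx]$ over distributions $\mu_i$ on $A_i$ with $E_{\mu_1}\Phi=\dots=E_{\mu_m}\Phi$. In particular $V(D)=V(Q)$.*

*Proof.* — Let $K$ be the convex hull of the vectors
$$\big(fx^1,\ \Phi(x^2)-\Phi(x^1),\ \dots,\ \Phi(x^m)-\Phi(x^1)\big),\qquad x^i\in A_i .$$
Then $V(LD_u)=\max\{t+uw\mid (t,w)\in K\}$. As $K$ is compact, the minimax theorem gives $V(D_\Phi)=\max\{t\mid(t,0)\in K\}$. ■

Thus $V(D_\Phi)\ge V(P)$, and a longer list can only lower the bound. Any list below can be made to dominate $(D)$ by appending the $n$ coordinates.

Call the bounds *tight* if $U_je_j\in FS(P)$ for every unit vector $e_j$. In a 0-1 packing problem this is no restriction. If $e_j$ is infeasible, then $x_j=0$ throughout $FS(Q)$, and the variable can be deleted. Let $\chi$ be the least total weight of a nonnegative combination of feasible points that dominates $(U_1,\dots,U_n)$. Tight bounds give $\chi\le n$.

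THEOREM 2: *For a packing problem with tight bounds,*
$$\mathrm{Co}(FS(P))\subseteq FS(Q)\subseteq \chi^{1-1/m}\,\mathrm{Co}(FS(P)).$$
*Hence $V(P)\le V(D)=V(Q)\le n^{1-1/m}V(P)$. Whenever $n$ is an $m$-th power, some 0-1 packing problem has $V(P)=1$ and $V(D)=n^{1-1/m}$.*

*Proof.* — The first inclusion is clear. Rescale so that every $U_j=1$, and put $C=\mathrm{Co}(FS(P))$. Setting a coordinate to zero preserves feasibility, so $C$ is down-closed in $R^n_+$. In particular it contains $(1/\chi,\dots,1/\chi)$.

Let $x\in FS(Q)$. Draw independent random points $Y^i\in A_i$, each with mean $x$. Their componentwise minimum is feasible, and its $j$-th coordinate is at least $\prod_iY^i_j$. Taking expectations gives $(x_1^m,\dots,x_n^m)\in C$. By the inequality of the means,
$$\frac1m\,x_j^m+\Big(1-\frac1m\Big)\frac1\chi\ \ge\ \frac{x_j}{\chi^{1-1/m}},$$
so $x/\chi^{1-1/m}\in C$.

For $n=q^m$, index the variables by $\{1,\dots,q\}^m$ and take $f=(1,\dots,1)$. Let $A_i$ consist of the sets on which the $i$-th index is constant. A feasible set has at most one element, so $V(P)=1$. The $q$ maximal members of $A_i$ partition the variables, so $(1/q,\dots,1/q)\in FS(Q)$. This point has value $q^{m-1}$. ■

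Intersecting independent choices is the classical way to colour a union of graphs. Together with Hölder's inequality, the proof also gives, for a 0-1 packing problem, every $x\in FS(Q)$ and every set $J$ of variables,

$$\sum_{j\in J}f_jx_j\le\Big(\sum_{j\in J}f_jx_j^m\Big)^{1/m}f(J)^{1-1/m}\le V(P)^{1/m}f(J)^{1-1/m}.\tag{2.1}$$

**In the rest of this section, $X=\{0,1\}^n$.**

Some assumption on the blocks is unavoidable. Take $f=(1,\dots,1)$ and any list of $M\le2^n-3$ functions. The vectors $\Phi(S)$, $S\ne\emptyset$, are affinely dependent. Hence two disjoint families of nonempty sets carry distributions with the same expectation of $\Phi$. Adding $\emptyset$ to both gives blocks with $V(P)=0$ and $V(D_\Phi)\ge1$. For packing blocks, much shorter lists already help.

THEOREM 3: *Let $1\le k\le n$ and partition the variables into $g$ groups. Let $\Phi$ consist of the products of between $1$ and $k$ distinct variables from a single group. Then every 0-1 packing problem satisfies*
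$$V(D_\Phi)\le\big(g+(n/k)^{1-1/m}\big)V(P).$$
*In particular, at most $n(2e)^k(n/k)^{k/m}$ monomials guarantee the ratio $3(n/k)^{1-1/m}$.*

*Proof.* — Take optimal distributions in lemma 1. They have a common mean $x\in FS(Q)$. Put $H=\{j\mid f_j>V(P)/k\}$.

Let $S$ be in the support of $\mu_1$, and let $G$ be a group. If $J\subseteq S\cap G$ and $1\le|J|\le k$, the monomial of $J$ has positive expectation under $\mu_1$, hence under every $\mu_i$. So $J$ lies below a point of each block, and is feasible. No $k$ elements of $H$ form a feasible set. Therefore $S\cap G\cap H$ has fewer than $k$ elements, and is itself feasible.

It follows that $f(S\cap H)\le gV(P)$, and so $\sum_{j\in H}f_jx_j\le gV(P)$. The variables outside $H$ have total weight at most $nV(P)/k$. By (2.1), they contribute at most $(n/k)^{1-1/m}V(P)$.

For the last claim, take $g=\lceil(n/k)^{1-1/m}\rceil$ groups of size at most $h=\lceil k(n/k)^{1/m}\rceil$. There are at most $g(eh/k)^k$ monomials, with $g\le n$ and $h\le 2k(n/k)^{1/m}$. ■

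The separate treatment of heavy items follows [Sahni (1975)], and the grouping follows [Halldórsson (2000)]. The case $g=1$ is level $k$ of the hierarchy of Cifuentes, Dey and Xu, whose ratio is therefore at most $1+(n/k)^{1-1/m}$.

We next find the exact number of functions needed to remove the gap. Put
$$w_n=\binom{n}{\lfloor n/2\rfloor}+\binom{n}{\lfloor n/2\rfloor+1}=\binom{n+1}{\lfloor (n+1)/2\rfloor}.$$

THEOREM 4: (i) *For every $f\ge0$ there is a list $\Phi$ of $w_n-1$ functions such that $V(D_\Phi)=V(P)$ for all 0-1 packing problems with objective $f$ and any number of blocks.*

(ii) *For $f=(1,\dots,1)$, no shorter list has this property, even for two blocks.*

*Proof.* — (i) By [de Bruijn, Tengbergen and Kruyswijk (1951)], the cube can be partitioned into chains, each having one set of every size from some $a$ to $n-a$. Put $t=\lfloor n/2\rfloor$. There are $\binom nt$ chains, of which $\binom n{t+1}$ have more than one member. Let $\Phi$ contain $1_c$ for all chains $c$ but one, and $(fx)1_c(x)$ for each chain with more than one member.

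The distributions of lemma 1 then give the same expectation to $1_c$, and the same expectation to $(fx)1_c$, for *every* chain. The sets $A_i\cap c$ are initial segments of $c$. The shortest, say $A_{i(c)}\cap c$, contains only feasible points. Hence
$$E_{\mu_1}[(fx)1_c]=E_{\mu_{i(c)}}[(fx)1_c]\le V(P)\,\mu_{i(c)}(c)=V(P)\,\mu_1(c).$$
Summing over the chains gives $V(D_\Phi)\le V(P)$.

(ii) Suppose that a list $\Phi$ of $M$ functions has the property. Let $\mathcal E$ be the span of $1,\varphi_1,\dots,\varphi_M$, and let $L_s$ be the family of sets of size $s$. We claim that, for $0\le s<n$, every function on $L_{s+1}$ is the restriction of a member of $\mathcal E$ that vanishes on $L_s$.

If not, some nonzero vector $\lambda$ indexed by $L_{s+1}$ is orthogonal to all these restrictions. Changing its sign if necessary, assume that $R=\{S\mid\lambda_S>0\}$ is nonempty. Let both blocks contain all sets of size at most $s$. Add $R$ to $A_1$ and $L_{s+1}\setminus R$ to $A_2$. Then $V(P)=s$.

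Since $(D_\Phi)$ is a finite linear program, some $u$ has $V(LD_u)=s$. The function $\psi=u\Phi-\max_{A_2}u\Phi$ belongs to $\mathcal E$ and satisfies
$$\psi(S)\le0\ \text{ on }A_2,\qquad \psi(S)\ge|S|-s\ \text{ on }A_1.$$
So $\psi$ vanishes on $L_s$, is at least 1 on $R$, and is nonpositive on $L_{s+1}\setminus R$. This gives $\sum_S\lambda_S\psi(S)>0$, a contradiction.

Restriction therefore maps $\mathcal E$ onto the functions on $L_t$. This follows from the claim with $s=t-1$, or from the constants if $t=0$. By the claim with $s=t$, the kernel has dimension at least $|L_{t+1}|$. Thus $M+1\ge\dim\mathcal E\ge w_n$. ■

So far the list was fixed before the blocks were known. Methods that generate constraints choose it afterwards. Counting functions is then not enough, since the indicators of the blocks would close the gap. We must also count the information needed to name the functions.

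A *scheme* consists of integers $b,M\ge1$ and a nonempty *dictionary* of at most $2^b$ functions on $X$. Its *length* is $bM$. Given $m$, $f$ and $\rho\ge1$, the scheme *guarantees* $\rho$ if every $m$-block packing problem with objective $f$ admits a list $\Phi$ of at most $M$ dictionary functions with $V(D_\Phi)\le\rho V(P)$. For example, the monomials form a dictionary with $b=n$, and so do the indicators of single points. The multipliers remain arbitrary real numbers and are not counted. Let $\ell_m(f,\rho)$ be the least length of a scheme that guarantees $\rho$.

Call a family $F$ of sets *separated* if there is a number $z\ge0$ such that
$$f(S)>\rho z\ \text{ for all }S\in F,\qquad f(S_1\cap\dots\cap S_m)\le z\ \text{ for all distinct }S_1,\dots,S_m\in F.$$
Let $\kappa_m(f,\rho)$ be the largest size of a separated family. This number involves neither blocks nor multipliers, yet it will determine $\ell_m(f,\rho)$. The lower bound uses a random partition, in the manner of the probabilistic Tverberg theorems of [Soberón (2018)].

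LEMMA 5: *Take a scheme with parameters $b,M$, and sets $S_1,\dots,S_N$, not necessarily distinct, with $N\ge8m^3bM$. For every $f\ge0$ there are $m$ down-closed blocks such that*
$$V(P)\le\max_{a_1<\dots<a_m}f(S_{a_1}\cap\dots\cap S_{a_m}),\qquad V(D_\Phi)\ge\min_a f(S_a)$$
*for every list $\Phi$ of at most $M$ dictionary functions.*

*Proof.* — Discard sets until $N=8m^3bM$. Colour the indices independently and uniformly with $1,\dots,m$. It suffices to consider lists with exactly $M$ entries, repetitions allowed, and there are at most $2^{bM}$ of these. Call a colouring *good* for $\Phi$ if the $m$ colour classes carry distributions with equal expectations of $\Phi$.

Put $\hat\Phi=(1,\Phi)$. A colouring is good exactly when there are weights $\lambda_a\ge0$, not all zero, for which the sum of $\lambda_a\hat\Phi(S_a)$ is the same in each class. If there are none, Gordan's theorem of the alternative gives vectors $v^1,\dots,v^m$ with
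$$\sum_iv^i=0,\qquad v^i\hat\Phi(S_a)<0\ \text{ whenever $a$ has colour $i$}.\tag{2.2}$$

For $v$ with $\sum_iv^i=0$, consider the pattern $\{(a,i)\mid v^i\hat\Phi(S_a)<0\}$. It omits at least one colour for each $a$. So it is compatible with (2.2) for at most a fraction $(1-1/m)^N\le e^{-N/m}$ of the colourings.

A pattern records which of $mN$ linear forms are negative, on a space of dimension at most $d=2mM$. Any $d+1$ of the forms are dependent, and cannot display all $2^{d+1}$ patterns. By the lemma of [Sauer (1972)], there are thus at most $\sum_{j\le d}\binom{mN}{j}\le(emN/d)^d$ patterns. The probability that the colouring fails for some list is at most
$$2^{bM}(4em^3b)^{2mM}e^{-8m^2bM}<1,$$
where we used $\ln(4em^3b)\le3mb$.

Fix a colouring that is good for all lists, and let $A_i$ consist of all subsets of the sets of colour $i$. A feasible point lies below one set of each colour, which bounds $V(P)$. Lemma 1 bounds $V(D_\Phi)$. ■

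For the converse we count shattered families. This device was used by [Alon, Hanneke, Holzman and Moran (2021)] to complete partially defined two-valued functions; see [Hanneke, Moran and Waknine (2024)] for related questions with several labels.

THEOREM 6: *For all $m\ge2$, $f\ge0$ and $\rho\ge1$, with $\kappa=\kappa_m(f,\rho)$,*
$$\frac{\kappa}{8m^3}\ <\ \ell_m(f,\rho)\ \le\ (m-1)(mn\kappa+1)(n+\lceil\log m\rceil).$$

*Proof.* — If $8m^3bM\le\kappa$, apply lemma 5 to a largest separated family. The resulting problem has $V(D_\Phi)>\rho z\ge\rho V(P)$ for every admissible list. This proves the lower bound.

For the upper bound, fix one of the at most $2^n$ possible values $z$ of $V(P)$. List the sets of weight greater than $\rho z$ in a fixed order $S_1,\dots,S_r$, where $r<2^n$. For each problem of value $z$, we shall partition these sets into classes $R_1,\dots,R_m$ with $R_i\cap A_i=\emptyset$, using few different partitions overall.

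Let $\mathcal H$ be a collection of $m$-block packing problems with objective $f$ and value $z$. Say that $\mathcal H$ *shatters* $F\subseteq\{S_1,\dots,S_r\}$ if, for every map $c:F\to\{1,\dots,m\}$, some problem in $\mathcal H$ has $S\in A_{c(S)}$ for all $S\in F$. A shattered family is separated. Indeed, giving $m$ of its members different colours shows that their intersection is feasible in a problem of value $z$.

Let $\sigma_a(\mathcal H)$ count the shattered subfamilies of $\{S_a,\dots,S_r\}$. Then
$$\sigma_{a+1}(\mathcal H)\le\sigma_a(\mathcal H)\le(r+1)^\kappa\le2^{n\kappa}.$$
Also $\sigma_a(\mathcal H)\ge1$ if $\mathcal H$ is nonempty, since the empty family is then shattered.

Let $\mathcal H^{a,i}$ consist of the problems of $\mathcal H$ with $S_a\in A_i$. We have
$$\sum_{i=1}^m\sigma_{a+1}(\mathcal H^{a,i})\le(m-1)\,\sigma_a(\mathcal H).\tag{2.3}$$
To see this, take a family $F$ counted on the left. It is shattered by $\mathcal H$, and so contributes $m-1$ on the right. If it is counted $m$ times on the left, then $\mathcal H$ also shatters $F\cup\{S_a\}$, which contributes another $m-1\ge1$.

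Now take a problem $(P)$ of value $z$. Start with the collection $\mathcal H$ of all problems of value $z$. For $a=1,\dots,r$, let $i_a$ be the least index $i$ minimizing $\sigma_{a+1}(\mathcal H^{a,i})$, and proceed as follows.

(1) If $S_a\notin A_{i_a}$, put $S_a$ in $R_{i_a}$ and leave $\mathcal H$ unchanged.

(2) Otherwise choose $i$ with $S_a\notin A_i$, which exists because $f(S_a)>z$. Put $S_a$ in $R_i$, record the pair $(a,i)$, and replace $\mathcal H$ by $\mathcal H^{a,i_a}$.

The problem $(P)$ always remains in $\mathcal H$. The count $\sigma$ never increases, and by (2.3) each step of type (2) multiplies it by at most $1-1/m$. It starts at no more than $2^{n\kappa}$ and ends at 1. So at most $mn\kappa$ pairs are recorded.

The whole scan can be replayed from $z$ and the recorded pairs, without knowing the blocks. Hence at most $2^n(m2^n)^{mn\kappa}$ partitions occur. Take as dictionary the indicators of all their classes. It has at most $(m2^n)^{mn\kappa+1}$ members.

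For $(P)$, choose $\Phi=(1_{R_2},\dots,1_{R_m})$. In lemma 1 we have $\mu_1(R_i)=\mu_i(R_i)=0$ for every $i$. Thus $\mu_1$ is supported on sets of weight at most $\rho z$, and $V(D_\Phi)\le\rho V(P)$. ■

This dictionary is not meant for computation. For two blocks, the case stated by Guignard and Kim, there is an explicit one. Let $\theta_{S,T}(x)$ equal 1 if $f(x\cap S)>f(T)$, and 0 otherwise. There are at most $4^n$ such functions.

Starting from $W_0=X$, step $a=1,2,\dots$ of the following procedure selects one of them.

(1) Find $S_a$ maximizing $f$ over $A_1\cap W_{a-1}$.

(2) Find $y$ maximizing $f(S_a\cap y)$ over $A_2$. Put $T_a=S_a\cap y$ and $z_a=\max_{l\le a}f(T_l)$.

(3) Stop if $f(S_a)\le\rho z_a$. Otherwise put $W_a=\{x\in W_{a-1}\mid f(x\cap S_a)\le f(T_a)\}$.

Both subproblems have linear objectives, and the first receives one more linear inequality per step. This is a form of logic-based Benders decomposition [Hooker and Ottosson (2003)]. It is also close to the suggestion of Guignard and Kim to pass surrogate constraints between the blocks.

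THEOREM 7: *Consider two-block 0-1 packing problems with objective $f$, and put $\kappa=\kappa_2(f,\rho)$.*

(i) *The procedure stops at a step $a\le\kappa+1$, and the list $\Phi=(\theta_{S_l,T_l})_{l<a}$ satisfies $V(D_\Phi)\le\rho z_a\le\rho V(P)$.*

(ii) *Any single list that gives the ratio $\rho$ for all these problems has at least $\kappa-1$ functions.*

*Proof.* — (i) Each $T_l$ is feasible, and $A_2\subseteq W_l$ by the choice of $y$. Suppose that steps $1,\dots,N$ do not stop. Then $f(S_1)\ge\dots\ge f(S_N)>\rho z_N$. Moreover $f(S_a\cap S_l)\le f(T_l)\le z_N$ for $l<a\le N$. The sets $S_1,\dots,S_N$ are therefore distinct and separated, so $N\le\kappa$.

At the stopping step $a$, the functions of $\Phi$ are nonnegative and vanish on $A_2$. In lemma 1, $\mu_1$ is thus supported on $A_1\cap W_{a-1}$. Hence $V(D_\Phi)\le f(S_a)\le\rho z_a$.

(ii) Suppose that a list $\Phi$ has $M\le\kappa-2$ functions. Its values on a largest separated family are affinely dependent. The positive and negative parts of a dependence give distributions on two disjoint subfamilies, with the same expectation of $\Phi$. The down-closures of these subfamilies are blocks with $V(D_\Phi)>\rho z\ge\rho V(P)$. ■

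The procedure therefore uses at most one function more than any fixed list guaranteeing the same ratio. By theorem 2, for example, it reaches the ratio $\sqrt n$ within $n+2$ steps. For $\kappa\ge1$ its length is at most $2n\kappa$, which theorem 6 shows to be optimal within a factor $128n$.

It remains to turn lemma 5 into numerical bounds. Random set families serve a similar purpose in the communication bounds of [Nisan (2002)]. Our algebraic family extends the norm construction of [Kollár, Rónyai and Szabó (1996)]. Families of this kind were obtained by a random algebraic method in [Conlon (2022)].

THEOREM 8: *Let $f=(1,\dots,1)$, and take any scheme with parameters $b,M$.*

(i) *With $t=\lceil\log(8m^3bM)\rceil$, some $m$-block 0-1 packing problem has $V(P)\ge1$ and*
$$V(D_\Phi)\ge\tfrac14(n/t)^{1-1/m}\,V(P)$$
*for every list $\Phi$ of at most $M$ dictionary functions.*

(ii) *For all $m\ge2$ and $c>0$ there is $\gamma=\gamma(m,c)>0$ such that, if $bM\le n^c$, the same holds with the factor $\gamma n^{1-1/m}$.*

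*Proof.* — In both parts we apply lemma 5 and then add all singletons to every block. This ensures $V(P)\ge1$, creates no larger feasible set, and does not decrease $V(D_\Phi)$.

(i) Put $r=\frac14(n/t)^{1-1/m}$. The claim is trivial if $r<1$, so assume $r\ge1$, whence $t\le n$. Draw $2^t$ independent uniform sets of size $s=\lfloor tr\rfloor$. Since $(s/n)^m\le4^{-m}t/n$, the probability that $m$ given draws have $t$ common elements is at most
$$\binom nt(s/n)^{mt}\le(e4^{-m})^t\le2^{-mt}.$$
There are fewer than $2^{mt}$ choices of $m$ draws. In some outcome, therefore, any $m$ of the sets have at most $t-1$ common elements. Lemma 5 gives a ratio of at least $s/(t-1)\ge(tr-1)/(t-1)\ge r$.

(ii) We may assume that $n$ is large, by decreasing $\gamma$. Put $d=\lceil c\rceil+1$, and let $q$ be the largest power of 2 with $q^m\le n$. Index $q^m$ of the variables by the field $K=GF(q^m)$. Let $\nu(y)=\prod_{l=0}^{m-1}y^{q^l}$ be the norm from $K$ to $GF(q)$.

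A monic irreducible polynomial $p$ of degree $d$ over $K$ has no root in $K$. So, for some nonzero $\beta_p\in GF(q)$, the set
$$S_p=\{y\in K\mid \nu(p(y))=\beta_p\}$$
has at least $q^{m-1}$ elements. There are at least $q^{md}/(2d)$ such polynomials. As $q^m>n/2^m$, this exceeds $8m^3n^c$ for large $n$.

Let $p_1,\dots,p_m$ be distinct, and obtain $p_i^{(l)}$ by raising the coefficients of $p_i$ to the power $q^l$. For each $l$, the polynomials $p_1^{(l)},\dots,p_m^{(l)}$ are pairwise coprime. A common element $y$ of the sets $S_{p_i}$ gives a solution $y_l=y^{q^l}$ of
$$\prod_{l=0}^{m-1}p_i^{(l)}(y_l)=\beta_{p_i},\qquad i=1,\dots,m.\tag{2.4}$$

This system has finitely many solutions over the algebraic closure of $K$. Otherwise its solution set contains an irreducible curve, and some coordinate $y_l$ has a pole at a place of the function field of that curve. All the factors $p_i^{(l)}(y_l)$ have poles there. Each of the $m$ equations must then have a factor that vanishes there, with an index different from $l$. Two equations use the same index $l'$. The value of $y_{l'}$ at this place is finite and is a common root of two coprime polynomials, which is impossible.

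By Bézout's inequality, (2.4) has at most $(md)^m$ solutions. Lemma 5 now gives a ratio of at least $q^{m-1}/(md)^m\ge n^{1-1/m}/(2md)^m$. ■

Theorems 3 and 8 nearly meet. Suppose that $n\ge30$, $m\le n$ and $n^2\le M\le2^n$. Take $k=\lfloor\log(M/n)/\log(2en^{1/m})\rfloor$ in theorem 3, and $b=n$ in theorem 8. The best worst-case ratio of a fixed list of $M$ functions then lies between constant multiples of
$$\Big(\frac{n}{\log M}\Big)^{1-1/m}\qquad\text{and}\qquad\Big(1+\frac{\log n}{m}\Big)\Big(\frac{n}{\log M}\Big)^{1-1/m}.$$
Likewise, level $k$ of the monomial hierarchy has at most $(en/k)^k$ functions. For $m\le n$, its worst-case ratio is therefore $(n/k)^{1-1/m}$ up to a factor $O(\log(en/k))$.

## 3. APPLICATION PROBLEMS

In the following examples, the quality of a decomposition can be assessed before any subproblem is solved.

### 3.1. The stable set problem

For a graph $G$ and weights $f\ge0$, consider

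$$(\mathrm{SSP})\qquad \operatorname{Max}\{fx\mid x_j+x_l\le1\ \text{ for each edge }jl,\ \ x\in\{0,1\}^n\}.$$

Distribute the edges among $m$ blocks in any way. Here $\chi$ is the fractional chromatic number $\chi^*(G)$, and theorem 2 gives
$$V(\mathrm{SSP})\le V(D)\le\chi^*(G)^{1-1/m}\,V(\mathrm{SSP}).$$
With two blocks and maximum degree $\Delta$, the ratio is at most $\sqrt{\Delta+1}$. Fractional colourings also govern the bounds for sparse cutting planes in [Dey, Molinaro and Wang (2018)].

Conventional Lagrangean relaxation has no such guarantee. Let $G$ consist of two disjoint cliques of $n/2\ge2$ vertices, one per block. Dualizing the edge inequalities of either block gives the bound $n/4+1$, while $V(\mathrm{SSP})=2$. The better of the two relaxations can thus be off by a factor greater than $n/8$, whereas the decomposition is never off by more than $\sqrt n$.

### 3.2. The two-stage stochastic packing problem

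Consider $n$ binary first-stage variables $x$ and $m$ scenarios:

$$(\mathrm{SP})\qquad \operatorname{Max}\Big\{fx+\sum_ig^iy^i\ \Big|\ (x,y^i)\in B_i,\ i=1,\dots,m\Big\}.$$

We assume $f,g^i\ge0$, and that each $B_i$ is a nonempty, compact, down-closed set of nonnegative mixed-integer points. No recourse assumption is made. The scenario decomposition dual $(D)$ replaces each $B_i$ by its convex hull [Carøe and Schultz (1999)].

Let $(x,y^1,\dots,y^m)$ be optimal for the convexified problem, and draw independent points $(Z^i,Y^i)\in B_i$ with means $(x,y^i)$. The componentwise minimum of the $Z^i$, together with $Y^1,\dots,Y^m$, is feasible. Hence
$$\sum_jf_jx_j^m+\sum_ig^iy^i\le V(\mathrm{SP}).$$
Also $f_j\le V(\mathrm{SP})$ whenever $x_j>0$. Hölder's inequality, as in (2.1), gives
$$V(\mathrm{SP})\le V(D)\le(1+n^{1-1/m})\,V(\mathrm{SP}),$$
whatever the size of the second stage. By the example in theorem 2, the exponent cannot be lowered.

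### 3.3. The maximum cardinality problem

Let $f=(1,\dots,1)$ and $m=2$. In a separated family we may take $z$ integer and shrink every member to size $\lfloor\rho z\rfloor+1$. So $\kappa_2(f,\rho)$ is the largest size, over all $s\ge1$, of a family of $s$-sets whose pairwise intersections have fewer than $s/\rho$ elements. By theorems 6 and 7, the cost of the ratio $\rho$ is the size of a largest constant weight code, within a factor $O(n)$.

The lower bounds also apply to branch and bound. Take a tree with at most $T$ leaves that branches on variables and uses the bound $(D)$ at each leaf. Its leaves partition $X$ into subcubes $C$. Let $\Phi$ consist of the nonzero functions among $1_C$ and $x_j1_C$. These are at most $(n+1)T$ indicators of subcubes, and there are $3^n\le2^{2n}$ subcubes in all.

The distributions of lemma 1 give each leaf the same mass. Conditioned on a leaf of positive mass, they have the same mean. Thus the largest leaf bound is at least $V(D_\Phi)$. By theorem 8(i), whenever
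$$256\,n(n+1)\,T\le2^{\,n/(16\rho^2)},$$
there is a two-block packing problem on which every such tree leaves a bound greater than $\rho V(P)$.

## 4. CONCLUSION

For packing problems with tight bounds, the intersection of convex hulls found by Guignard and Kim approximates the integer hull within $n^{1-1/m}$. With 0-1 variables and a fixed number of blocks, this order is the best available to any scheme of polynomial length. The length needed for any prescribed ratio is $\kappa_m(f,\rho)$, up to a polynomial factor.

These results measure the number and description length of copy constraints. They do not bound the time spent in the subproblems, which nonlinear terms or added inequalities may increase. They are also worst-case results, and the blocks in the lower bounds may have long descriptions. Finally, we have not determined $\kappa_m$ numerically. A logarithmic factor remains between theorems 3 and 8 when the blocks are few, and already for two blocks the evaluation of $\kappa_m$ is a problem on constant weight codes.
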